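# Sliding Window Variation Is Worth log log T Rounds of Gradient Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the min-max local regret of online composite non-convex learning under a budget $V$ on the sliding window variation, which limits the total squared change of the gradient at each fixed point. Over $T$ stages with window $w$, the dimension-free rate is
$$T\min\left\{\frac{\min\{1,V\}}{w^2},\ \frac1\Lambda\right\},\qquad \Lambda=\log_2\left(2+\frac{\log T}{\log(2+V)}\right).$$
In particular, the $O(V/w^2)$ guarantee stated in earlier work is unattainable. Behind this rate is an exact equivalence with offline optimization. If $w=1$ and $V=T^\alpha$ with $1/(2^{k+1}-1)<\alpha<1/(2^k-1)$, the min-max average regret converges to the best error that an offline method can guarantee with $k$ rounds of gradient queries. The equivalence loses no constant, and it covers non-convex, convex and strongly convex losses. The lower bounds let the learner see all past losses in full, while the limit is attained with one noisy gradient per stage.

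## 1. Introduction

An online learner should do better when its losses change slowly. For smooth convex losses and a fixed comparator, this is well understood: the regret is governed by the total squared change of the gradients, and it suffices to measure that change at the comparator.

Without convexity, the usual goal is to remain nearly stationary for the average of the last $w$ losses. Hallak, Mertikopoulos and Cevher (2020), hereafter HMC, proposed to measure the difficulty of this task by the *sliding window variation*
$$V_w[T]=\sup_x\sum_{t=1}^T\|\nabla f_t(x)-\nabla f_{t-w}(x)\|^2. \tag{1}$$

This quantity protects every fixed point, but a learner who looks for stationarity has to move. The adversary can lead the learner to places where none of the budget has been spent. We determine how far a learner can move and remain protected. The answer is a number of sequential gradient queries, and offline oracle complexity then gives the regret, even for a learner with full information and unlimited computation.

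**Related work.** Hazan, Singh and Zhang (2017) introduced local regret and showed that its worst-case order is $T/w^2$. HMC treated composite and stochastic problems, and Ji, Pang and Xu (2026) treated difference-of-convex compositions.

The closest statement to ours is Theorem 3.1 of HMC; we refer throughout to their October 2020 arXiv version. It asserts local regret at most $2(T\delta^2+V_w[T])/w^2$ for any tolerance $\delta>0$. Its proof bounds $\sum_t\|\nabla f_t(x_t)-\nabla f_{t-w}(x_t)\|^2$ by (1), although $x_t$ changes with $t$. That step is valid when the supremum is inside the sum, so their $O(T/w^2)$ conclusion is unaffected. We show that no algorithm satisfies the bound as stated.

The budgets of Chiang et al. (2012), Besbes, Gur and Zeevi (2015) and Hallak (2026) all place the supremum inside the sum. For static convex regret, the analysis of Yan, Zhao and Zhou (2024) needs the variation only at the comparator; see also Yu and Zhao (2026). Gradient-variation algorithms also yield accelerated offline methods (Zhao et al., 2025). Our correspondence runs in both directions and preserves constants.

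Our proofs borrow several ideas. Chain-like hard functions go back to Nesterov (2004). We adapt the gated chain of Carmon et al. (2020), and we use the convex function of Drori (2017) unchanged. Cancelling a random loss at the next stage is a device of Hazan et al. (2017). Counting rounds of parallel queries follows Nemirovski (1994), and our time scales resemble the grids of batched bandits (Perchet et al., 2016).

**Our contributions.**

- We turn any $k$-round offline method into an online policy that uses one noisy gradient per stage and never revisits a past loss (Theorem 3.1).
- We find the min-max local regret up to absolute constants for all $T$, $w$ and $V$ (Theorem 4.1). The lower bound needs only nearly logarithmic dimension.
- We prove that the limiting min-max regret equals the offline $k$-round error (Theorem 4.2). For convex losses, this gives its value in closed form (Theorem 4.3).

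## 2. Problem setup

### 2.1. The model and standing assumptions

Let $B$ be the Euclidean unit ball of $\mathbb R^n$. At stage $t\in[T]$, the learner picks $x_t\in\operatorname{dom}g$ and then meets the loss $f_t+g$. We work on a bounded domain, with the following normalization.

1. The function $g$ is proper, convex and lower semicontinuous, with $g\ge0$, $g(0)=0$ and $\operatorname{dom}g\subseteq B$.
2. Each $f_t$ has a $1$-Lipschitz gradient on $\operatorname{dom}g$, and $\|\nabla f_t(0)\|\le1$.

Thus $\|\nabla f_t\|\le2$ and $|f_t-f_t(0)|\le3/2$ on $\operatorname{dom}g$. The losses are fixed in advance, and $f_t=0$ for $t\le0$.

We consider two kinds of feedback. Under *full information*, $x_t$ may be any randomized function of $f_1,\dots,f_{t-1}$. Under *stochastic feedback*, the learner sees only one vector $G_t$ per stage. Given the past and $x_t$, it has mean $\nabla f_t(x_t)$ and variance at most $\sigma^2$.

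### 2.2. Local regret

Define the window average, the prox residual and the local regret by
$$S_t=\frac1w\sum_{s=t-w+1}^tf_s,\qquad \mathcal P(x;d)=x-\operatorname{prox}_g(x-d),\qquad \operatorname{Reg}_w(T)=\sum_{t=1}^T\|\mathcal P(x_t;\nabla S_t(x_t))\|^2.$$
Each summand is at most $4$. We use step size $1$ in the residual. A step size $\eta<1$ multiplies its norm by a factor in $[1,1/\eta]$ (Beck, 2017, Theorem 10.9), so our lower bounds cover those residuals too.

Let $\mathcal R_g(T,w,V)$ be the infimum, over full-information policies, of the largest expected local regret on sequences with $V_w[T]\le V$. The supremum in (1) is over $\operatorname{dom}g$. Note that
$$V_w[T]=w^2\sup_x\sum_{t=1}^T\|\nabla S_t(x)-\nabla S_{t-1}(x)\|^2. \tag{2}$$

### 2.3. Motivating examples

The position of the supremum in (1) is natural in at least two settings.

- **Noisy losses.** The standard bounded-variance assumption takes the supremum outside the expectation. Definition (1) is its counterpart for an individual sequence.
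- **Quadratic losses.** For $f_t(x)=\frac12\langle x,A_tx\rangle$ on $B$, with $A_t$ symmetric, (1) is the matrix variance $\|\sum_t(A_t-A_{t-w})^2\|$. Moving the supremum inside gives $\sum_t\|A_t-A_{t-w}\|^2$, which can be $n$ times larger.

## 3. The lazy online method

Fix a class of functions and a criterion $\ell(f,x)\in[0,4]$, such as $\|\mathcal P(x;\nabla f(x))\|^2$.

**Definition 3.1 (Offline method).** A *$(k,m,\delta)$-method* proceeds in $k$ rounds. In each round it chooses at most $m$ points of $\operatorname{dom}g$ as a function of earlier answers. For each point $y$, it receives an answer within distance $\delta$ of $\nabla f(y)$. It then outputs a random point $x\in\operatorname{dom}g$. All its rules are measurable. Its *error* is the supremum of $\mathbb E\,\ell(f,x)$ over the class and over all admissible answers.

Our policy stores one run of such a method and revises the stored answers only when they become inaccurate.

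> **Algorithm 1: Lazy online method**
>
> **Input.** A $(k,m,\delta)$-method $\mathcal A$ and a block length $D\ge kmbw$, where
> $$\rho=\delta/5,\qquad \lambda=2(4+\sigma^2)/\rho,\qquad b=\lceil32(\lambda/\rho)^2\log(2T^2)\rceil.$$
> **Initialization.** No answers are stored.
>
> **General step.** In each block of $D$ stages:
> 1. For $j=1,\dots,k$:
>    - (a) Compute the round-$j$ queries of $\mathcal A$ from the stored answers of earlier rounds.
>    - (b) Play each query for $bw$ consecutive stages. Clip the observed vectors to norm $\lambda$ and average them to get an estimate.
>    - (c) If round $j$ has no stored answers, or some estimate is more than $3\rho$ from its stored answer, *write* round $j$: store its new estimates and erase all later rounds.
> 2. Draw the output of $\mathcal A$ from the stored answers, and play it for the rest of the block.
>
> In a final incomplete block, play $0$.

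**Theorem 3.1 (Regret transfer).** *Suppose that $\mathcal A$ has error at most $e$ on a class containing $S_1,\dots,S_T$, and that $V_w[T]\le V$. Put $\beta=(1+10\sqrt{mV}/\delta)^2$. Under stochastic feedback, Algorithm 1 satisfies*
$$\frac1T\sum_{t=1}^T\mathbb E\,\ell(S_t,x_t)\le e+4\left[\frac{kmbw}{D}+\frac{D+1}{T}+kD^2\left(\frac{\beta^{2^k-1}}{T}\right)^{2^{1-k}}\right]. \tag{3}$$

To see where the exponent comes from, suppose that a query is held for $p$ stages. Its gradient moves by a constant at most about $\sqrt{pV}$ times, so the next query can typically be held for $\sqrt{p/V}$ stages. Starting from $p=T$, this can be repeated $k$ times as long as $V^{2^k-1}\ll T$. The proof is in Appendix B.

## 4. Min-max regret

### 4.1. Local regret for every window

Recall that $\Lambda=\log_2(2+\log T/\log(2+V))$. From now on, $c$ and $C$ denote positive absolute constants, which may change between occurrences.

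**Theorem 4.1 (Min-max local regret).** *Let $1\le w\le T$ and $V>0$, and put*
$$\Gamma=\min\left\{\frac{\min\{1,V\}}{w^2},\ \frac1\Lambda\right\}.$$

*(a) For every $g$, we have $\mathcal R_g(T,w,V)\le CT\Gamma$. If $w^2\le\Lambda$, then Algorithm 1 applied to prox-grad descent has expected local regret at most $C_\sigma T/\Lambda$ under stochastic feedback, where $C_\sigma$ depends only on $\sigma$.*

*(b) If $g$ is the indicator of $B$ and $n\ge C\Lambda^3\log(2T)$, then $\mathcal R_g(T,w,V)\ge cT\Gamma$.*

For $V=1$ and large $T$, the rate is $T/(w^2+\log\log T)$. With $w=1$ and $\delta=T^{-1/2}$, the bound stated by HMC would give regret at most $4$, so part (b) rules it out. For fixed $w$ and $V\ge1$, dimension-free sublinear regret is possible if and only if $V=T^{o(1)}$.

**Remark 4.1.** The dimension in (b) is nearly necessary. Play a stationary point of $S_{t-1}+g$ and compare it with the nearest point of an $s$-net, where $s\le1$. This gives $w^2\operatorname{Reg}_w(T)\le8s^2T+2(3/s)^nV$. For $w=V=1$, the choice $s=1/\Lambda$ shows that (b) requires $n=\Omega(\log T/\log\Lambda)$.

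### 4.2. Equivalence with offline optimization

Now let $w=1$ and let $g$ be the indicator of $B$. For $\mu\in[-1,1)$, let $\mathcal F_\mu$ consist of the functions satisfying our standing assumptions for which $f-\frac\mu2\|\cdot\|^2$ is convex on $B$. The value $\mu=-1$ imposes no further restriction, $\mu=0$ gives convex losses, and $\mu>0$ gives strongly convex ones. We allow either criterion
$$\ell(f,x)=\|\mathcal P(x;\nabla f(x))\|^2\qquad\text{or}\qquad\ell(f,x)=f(x)-\min_Bf. \tag{4}$$
Summed over time, these give local regret and dynamic regret against the stage minimizers.

For a given class and criterion, define
$$\mathcal R(T,V)=\sup_n\ \inf_{\text{policies}}\ \sup_{V_1[T]\le V}\ \sum_{t=1}^T\mathbb E\,\ell(f_t,x_t),\qquad e_k=\inf_{m,\ \delta>0}\ \sup_n\ \inf_{\mathcal A}\ \operatorname{error}(\mathcal A).$$
Here the policies have full information, and $\mathcal A$ ranges over $(k,m,\delta)$-methods on $\mathbb R^n$. Thus $e_k$ is the dimension-free min-max error after $k$ rounds of gradient queries.

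**Theorem 4.2 (Online–offline equivalence).** *Fix $\mu\in[-1,1)$, either criterion in (4), and an integer $k\ge1$. If*
$$\frac1{2^{k+1}-1}<\alpha<\frac1{2^k-1}, \tag{5}$$
*then, on the class $\mathcal F_\mu$,*
$$\lim_{T\to\infty}\frac{\mathcal R(T,T^\alpha)}{T}=e_k.$$
*The limit is unchanged if policies receive only stochastic feedback, for any fixed $\sigma$.*

The limiting regret is therefore a step function of $\alpha$, with breakpoints among $1,\frac13,\frac17,\frac1{15},\dots$. For non-convex local regret, Theorem 4.1 shows that the $k$-th step has height $\Theta(1/k)$.

The lower bound does not rely on a known hard instance. We show that offline hardness can always be realized, with arbitrarily small loss, by functions whose gradients reveal one subspace at a time. We then rotate these subspaces at different speeds.

For one standard class, the steps are explicit. Let $\theta_0=1$, and set
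$$\theta_j=\tfrac12\Big(1+\sqrt{1+4\theta_{j-1}^2}\Big),\qquad\vartheta_k=\tfrac12\Big(1+\sqrt{1+8\theta_{k-1}^2}\Big).$$

**Theorem 4.3 (Exact dynamic regret).** *Let $\mathcal C$ be the class of convex functions on $\mathbb R^n$ with a $1$-Lipschitz gradient and a global minimizer of norm at most $1/2$. For the second criterion in (4) and $\alpha$ as in (5),*
$$\lim_{T\to\infty}\frac{\mathcal R(T,T^\alpha)}T=e_k=\frac1{8\vartheta_k^2}.$$

For example, the limit is $1/32$ for every $\alpha\in(1/3,1)$. The proofs for this section are in Appendices C and D.

## 5. Conclusions and future work

A budget on sliding window variation is worth about $\log_2(\log T/\log(2+V))$ rounds of gradient queries. This principle gives the order of local regret for every window, and the exact limiting regret for unit windows.

Three questions remain. We do not identify the limit at the breakpoints in (5). For $w>1$, our characterization holds only up to constants. Finally, our choice of $k$ uses $V$, and it would be useful to choose it from the observations.

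## Appendix A. Basic properties

**Lemma A.1 (Residual bounds).** *Let $x\in\operatorname{dom}g$.*

*(i) We have $\|\mathcal P(x;d)-\mathcal P(x;d')\|\le\|d-d'\|$.*

*If $g$ is the indicator of $B$, then also:*

*(ii) If $\|d\|\le1$, $\|z\|\le1/2$ and $\langle d,x-z\rangle\ge0$, then $\|\mathcal P(x;d)\|\ge\|d\|/6$.*

*(iii) If $\|d\|\le2$ and $d_\perp$ is the component of $d$ orthogonal to $x$, then $\|\mathcal P(x;d)\|\ge\|d_\perp\|/3$.*

*Proof.* Part (i) is nonexpansiveness of the prox operator.

For (ii), assume $d\ne0$. Write $P=\mathcal P(x;d)$ and $y=z-d/(2\|d\|)\in B$. Since $x-P$ is the projection of $x-d$ onto $B$,
$$-2\|P\|\le\langle P,y-x+P\rangle\le\langle d,y-x+P\rangle\le-\|d\|/2+\|P\|.$$

For (iii), write $P=x-s(x-d)$ with $s=1/\max\{1,\|x-d\|\}\ge1/3$, and project onto $x^\perp$. ∎

**Lemma A.2 (Lifting).** *For a linear isometry $U:\mathbb R^n\to\mathbb R^{n'}$, put*
$$h^U(x)=h(U^\top x)+\tfrac12\|x-UU^\top x\|^2.$$
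*This operation preserves $\mathcal F_\mu$ and $\mathcal C$. Both criteria in (4) satisfy $\ell(h^U,x)\ge\ell(h,U^\top x)$.*

*Proof.* The two summands act on orthogonal subspaces, so both classes are preserved. Also $\min_Bh^U=\min_Bh$, which settles the second criterion. With $a=U^\top x$, we have $x-\nabla h^U(x)=U(a-\nabla h(a))$. Hence the residual of $h^U$ is the orthogonal sum $U\mathcal P(a;\nabla h(a))+(x-Ua)$. ∎

**Lemma A.3 (Inverting the window).** *Let $H_t=\bar f_t=0$ for $t\le0$, and let $\bar f_t=\bar f_{t-w}+w(H_t-H_{t-1})$ for $t\ge1$. Then the window average of $\bar f$ is $H_t$, and*
$$\bar f_t-H_t=\sum_{s=1}^t\omega_{t-s}(H_s-2H_{s-1}+H_{s-2}),\qquad\omega_j=w-1-(j\bmod w).$$

*Proof.* The window average and $H_t$ have the same increments. In terms of generating functions, $\bar f(z)=w(1-z)H(z)/(1-z^w)$. The formula now follows from
$$\frac{w}{(1-z^w)(1-z)}-\frac1{(1-z)^2}=\sum_{j\ge0}\big(w(\lfloor j/w\rfloor+1)-(j+1)\big)z^j=\sum_{j\ge0}\omega_jz^j.\qquad∎$$

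Fix a nondecreasing $C^\infty$ function $\psi$ that equals $0$ on $(-\infty,1/4]$ and $1$ on $[3/4,\infty)$. Given unit vectors $v_0,\dots,v_{T+1}$ with consecutive ones orthogonal, define their *tour* by
$$u(l+s)=\cos\big(\tfrac\pi2\psi(s)\big)v_l+\sin\big(\tfrac\pi2\psi(s)\big)v_{l+1},\qquad l\in\{0,\dots,T\},\ s\in[0,1].$$
This is a smooth curve of unit vectors with $\|u'\|,\|u''\|\le C$.

## Appendix B. Proofs of Section 3

*Proof of Theorem 3.1.*

**Accuracy of the estimates.** The conditional second moment of $G_t$ is at most $4+\sigma^2$. Clipping therefore introduces a bias of at most $(4+\sigma^2)/\lambda=\rho/2$.

By Pinelis (1994, Theorem 3.5), a sum of $N$ martingale differences of norm at most $M$ in a Hilbert space exceeds $r$ in norm with probability at most $2\exp(-r^2/(2NM^2))$. Take $N=bw$, $M=2\lambda$ and $r=N\rho/2$. By the choice of $b$, the probability is at most $T^{-2}$.

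The mean of $\nabla f_t(y)$ over $bw$ consecutive stages is an average of $b$ vectors $\nabla S_t(y)$. So, with probability at least $1-1/T$, every estimate at a point $y$ is within $\rho$ of the convex hull of
$$\{\nabla S_t(y):t\text{ in the current block}\}. \tag{6}$$
The next two steps assume this event.

**Counting writes.** Let $N_j$ be the number of writes of round $j$. A *$j$-epoch* starts with a block in which round $j$ is written and ends just before the next such block. The whole run is the single $0$-epoch, so $N_0=1$.

During a $(j-1)$-epoch $I$, the set $Y$ of round-$j$ queries is fixed, and round $j$ is written in the first block. Consider two consecutive writes of round $j$ within $I$. Their estimates differ by more than $3\rho$ at some $y\in Y$. Hence $\|\nabla S_{t'}(y)-\nabla S_t(y)\|>\rho$ for some stages $t,t'$ in the two blocks. Each stage belongs to at most two of the resulting intervals $(t,t']$.

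If $I$ has $|I|$ stages and $r$ writes after the first, then (2) and Cauchy–Schwarz give
$$r\rho\le2\sum_{t\in I}\max_{y\in Y}\|\nabla S_t(y)-\nabla S_{t-1}(y)\|\le2\sqrt{|I|\,mV}.$$
Summing over epochs and using $N_{j-1}\le T$, we get
$$N_j\le N_{j-1}+\frac2\rho\sqrt{mVTN_{j-1}}\le\sqrt{\beta TN_{j-1}}.$$
By induction, $N_j\le(\beta T)^{1-2^{-j}}$.

**Counting unstable blocks.** Call a block *unstable* if the set (6) has diameter greater than $\rho$ for one of its queries $y$. Such a block contributes at least $\rho^2/D$ to $\sum_t\|\nabla S_t(y)-\nabla S_{t-1}(y)\|^2$.

Thus round-$j$ queries make at most $mVD/\rho^2\le\beta D$ blocks unstable in each $(j-1)$-epoch. The number of stages in unstable blocks is at most
$$k\beta D^2(\beta T)^{1-2^{1-k}}=T\,kD^2\big(\beta^{2^k-1}/T\big)^{2^{1-k}}.$$

**Conclusion.** In every other block, after step 1, each stored answer is within $3\rho+\rho+\rho=\delta$ of $\nabla S_t(y)$ at every stage $t$ of the block. Whenever the stored answers are admissible for $S_t$, the freshly drawn output has conditional expected loss at most $e$.

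Charge the maximal loss $4$ to the query stages, the unstable blocks, the final incomplete block and the event that some estimate fails. This gives (3). ∎

## Appendix C. Proofs of Section 4.1

### C.1. The upper bound

First, let $x_t$ be a stationary point of $S_{t-1}+g$, for instance a minimizer. Lemma A.1(i) gives
$$\|\mathcal P(x_t;\nabla S_t(x_t))\|\le\frac1w\|\nabla f_t(x_t)-\nabla f_{t-w}(x_t)\|\le\frac{\min\{4,\sqrt V\}}w.$$
This is the argument of Hazan et al. and HMC. It settles the case $w^2>\Lambda$, so it remains to prove the bound $C_\sigma T/\Lambda$ when $w^2\le\Lambda$.

Consider prox-grad descent: $y_0=0$ and $y_{j+1}=\operatorname{prox}_g(y_j-d_j)$, where $\|d_j-\nabla f(y_j)\|\le\delta$. Its output is uniform on $y_0,\dots,y_{k-1}$. Put $s_j=y_j-y_{j+1}$. Since $s_j-d_j\in\partial g(y_{j+1})$, smoothness gives
$$(f+g)(y_{j+1})-(f+g)(y_j)\le\delta\|s_j\|-\tfrac12\|s_j\|^2\le\delta^2-\tfrac14\|s_j\|^2.$$
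The total decrease is at most $3/2$, and $\|\mathcal P(y_j;\nabla f(y_j))\|\le\|s_j\|+\delta$. The error is therefore at most $12/k+10\delta^2$.

We may assume that $\Lambda$ exceeds a large constant depending on $\sigma$, since the regret is always at most $4T$. Because $\Lambda\le\log_2(2+\log_2T)$, the horizon is then large too. Put $Q=2+V$, and apply Theorem 3.1 with
$$k=\lfloor\Lambda/2\rfloor,\qquad m=1,\qquad\delta=k^{-1/2},\qquad D=k^2bw.$$
Then $e\le22/k$, $\beta\le200kQ$ and $D\le\log^2T$. The first two bracketed terms of (3) are each at most $1/k$.

For the third term, $2^\Lambda\le2\log T/\log Q$ gives $2^{1-k}\log T\ge\sqrt{\log T\log Q}$. Also $\log T\ge16\log Q$, so $Q^2\le\exp(\frac12\sqrt{\log T\log Q})$. The third term is thus at most
$$Ck^3(\log T)^4\exp\Big(-\tfrac12\sqrt{\log T\log Q}\Big)\le\frac1k.$$
This proves part (a), since a full-information policy can simulate stochastic feedback with $\sigma=0$. ∎

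### C.2. The lower bound

We build a moving chain that forces the learner to its last link. There we place an unpredictable linear term.

**Step 1: Scales.** Put $Q=2+V$, $A=2^{10}$ and $p_i=\min\{T,A^{i+1}Q^{2^i}\}$. Let $k\ge1$ be the least index with $p_k=T$. Then $k\le2\Lambda$, and
$$p_0\le AQ,\qquad p_i\le p_{i+1}\le A^{-i}p_i^2\quad(0\le i<k). \tag{7}$$
Link $i$ will move on the time scale $p_i$, so link $0$ is the fastest.

For $0\le i<k$, set $r_i=\frac1{16}\max\{2^{-i},k^{-1/2}\}$. Neighbouring radii differ by a factor of at most $2$, and $\sum_ir_i^2\le1/100$.

**Step 2: Moving directions.** For each $i<k$, choose unit vectors $v_{i,0},\dots,v_{i,T+1}$ in a separate block of coordinates. Consecutive vectors should be orthogonal, and distinct vectors should have inner product at most $r_i^2/128$ in absolute value.

By Hoeffding's inequality, normalized random sign vectors achieve this in dimension $Cr_i^{-4}\log(2T)$, with even and odd indices placed in orthogonal subspaces. Add a unit vector $v_*$ orthogonal to all blocks. The total dimension is at most $Ck^3\log(2T)$.

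Let $u_i(\tau)$ be the $i$-th tour evaluated at $\tau/p_i$. For $x\in B$, put
$$a_i=a_i(\tau,x)=\langle u_i(\tau),x\rangle/r_i\quad(i<k),\qquad a_k=1,$$
and let $I_i(x)=\{\tau\in[0,T]:|a_i|\ge1/4\}$.

Suppose that $N$ vectors of block $i$ satisfy $|\langle v_{i,l},x\rangle|\ge r_i/8$. Summing them with suitable signs gives $N^2r_i^2/64\le N+N^2r_i^2/128$, so $N\le128r_i^{-2}$. At each time in $I_i(x)$, one of the two vectors forming $u_i(\tau)$ is of this kind. Therefore
$$I_i(x)\text{ is covered by }C4^i\text{ intervals of length }p_i. \tag{8}$$
This also holds for $i=k$, because $p_k=T$.

**Step 3: The chain.** Let $\Psi(a)=\int_{-\infty}^a\psi$. Let $\phi$ be smooth, nonnegative and nondecreasing, with $\phi'=1$ on $[-1,1]$ and $\phi'=0$ outside $(-2,2)$. Define
$$H_\tau=\sum_{i<k}h_{i,\tau},\qquad h_{i,\tau}=\psi(2\tau/T)\,r_i\big[\Psi(-a_i)-\psi(a_{i+1})\phi(a_i)\big],$$
and $H_\tau=0$ for $\tau\le0$. Then $\nabla H_\tau=-\psi(2\tau/T)\sum_ib_iu_i$, where
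$$b_i=\psi(-a_i)+\psi(a_{i+1})\phi'(a_i)+\frac{r_{i-1}}{r_i}\psi'(a_i)\phi(a_{i-1})\in[0,C], \tag{9}$$
and the last term is absent for $i=0$.

The Hessian is tridiagonal in the orthonormal vectors $u_i$, with entries bounded by $C/\min_ir_i$. Hence
$$\|\nabla H_\tau\|,\ \|\nabla^2H_\tau\|\le C\sqrt k. \tag{10}$$

For $\nu,\nu'\in\{1,2\}$ and $x\in B$, the chain rule gives
$$\|\partial_\tau^{\nu'}\nabla^\nu h_{i,\tau}(x)\|\le Cr_i^{-3}p_i^{-\nu'}\le C8^ip_i^{-\nu'}.$$
These derivatives vanish unless $\tau\in I_i(x)\cup I_{i+1}(x)$. By (7) and (8), that set has measure at most $C4^iA^{-i}p_i^2$. Summing over $i$, with Minkowski's inequality for the second bound, we obtain
$$\int_0^T\|\partial_\tau^2\nabla^\nu H_\tau(x)\|\,d\tau\le C\sum_i\Big(\frac{32}{A}\Big)^i\le C, \tag{11}$$
$$\Big(\int_0^T\|\partial_\tau\nabla H_\tau(x)\|^2\,d\tau\Big)^{1/2}\le C\sum_i\Big(\frac{16}{\sqrt A}\Big)^i\le C. \tag{12}$$

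**Step 4: The losses.** Let $\xi_1,\dots,\xi_T$ be independent uniform signs. Put
$$K_t(x)=\kappa\,\xi_t\,\psi(a_0(t,x))\langle v_*,x\rangle,$$
with $K_t=0$ for $t\le0$. Since $r_0=1/16$, we can fix an absolute constant $\kappa>0$ such that $\|\nabla K_t\|,\|\nabla^2K_t\|\le1/24$ on $B$. By (7) and (8), $\sum_t\|\nabla K_t(x)\|^2\le CQ$.

Take $\bar f_t$ from Lemma A.3, and set
$$f_t=\varepsilon\big[\bar f_t+w(K_t-K_{t-1})\big],\qquad\text{so that}\qquad S_t=\varepsilon\big[H_t+K_t-K_{t-w}\big].$$

The integral in (11) bounds the sum of the norms of the second differences of $\nabla^\nu H_t(x)$. Lemma A.3 and (10) thus give
$$\|\nabla f_t\|,\ \|\nabla^2f_t\|\le C\varepsilon(\sqrt k+w)\quad\text{on }B.$$
Likewise, (2), (12) and the bound on $\sum_t\|\nabla K_t\|^2$ give $V_w[T]\le Cw^2\varepsilon^2Q$.

Choose $\varepsilon^2=c\Gamma$ with $c$ small. Since $k\le2\Lambda$ and $Q\min\{1,V\}\le3V$, every choice of signs satisfies the standing assumptions and the budget. We may also assume that $\varepsilon\|\nabla H_t\|\le1$.

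**Step 5: The regret.** Fix $t\ge T/2$, so that $\psi(2t/T)=1$. Condition on $x=x_t$ and the earlier signs. The sign $\xi_t$ remains uniform.

*Case $a_0<1$.* Let $i<k$ be the largest index with $a_i<1$. Then $\psi(a_{i+1})=1$, and (9) gives $b_i\ge\psi(-a_i)+\phi'(a_i)\ge1$. So $d=\varepsilon\nabla H_t(x)$ has norm at least $\varepsilon$.

The point $z=2\sum_jr_ju_j$ has norm at most $1/5$. Since $b_j=0$ whenever $a_j\ge2$,
$$\langle d,x-z\rangle=\varepsilon\sum_jb_jr_j(2-a_j)\ge0.$$
Parts (i) and (ii) of Lemma A.1 give $\|\mathcal P(x;\nabla S_t(x))\|\ge\varepsilon/6-\varepsilon/12=\varepsilon/12$.

*Case $a_0\ge1$.* Now $\nabla S_t(x)$ is a fixed vector plus $\varepsilon\kappa\xi_tv_*$. Since $\langle u_0,x\rangle\ge r_0$ and $u_0\perp v_*$, the component of $v_*$ orthogonal to $x$ has norm at least $r_0$. By Lemma A.1(iii), the expected squared residual is at least $(\varepsilon\kappa r_0/3)^2$.

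At least $T/2$ stages therefore cost $c\varepsilon^2$ each in expectation. For every policy, some choice of signs gives expected regret at least $cT\Gamma$. This proves part (b). ∎

## Appendix D. Proofs of Section 4.2

### D.1. From offline methods to online policies

Fix $\gamma>0$. Choose $m$ and $\delta$ so that, in every dimension, some $(k,m,\delta)$-method has error at most $e_k+\gamma$. Apply Theorem 3.1 with $w=1$, $V=T^\alpha$ and $D=\lceil\log^2T\rceil$.

Here $b=O(\log T)$ and $\beta=O(T^\alpha)$. Since $\alpha(2^k-1)<1$, the bracket in (3) tends to zero, uniformly in $n$. Hence
$$\limsup_{T\to\infty}\mathcal R(T,T^\alpha)/T\le e_k. \tag{13}$$
This holds for $\mathcal F_\mu$ and for $\mathcal C$, also under stochastic feedback.

### D.2. From layered families to online lower bounds

**Definition D.1.** A *layered family of depth $k$* is a finitely supported distribution $\pi$ on the class, together with subspaces
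$$\{0\}=E_0\subseteq E_1\subseteq\dots\subseteq E_k=\mathbb R^n,$$
such that all $h,h'$ in the support satisfy
$$\nabla h(x)=\nabla h'(x)\in E_{j+1}\qquad\text{for }x\in E_j\cap B,\ 0\le j<k.$$
Its *value* is $\min_{x\in B}\mathbb E_{h\sim\pi}\ell(h,x)$.

**Lemma D.1 (Rotation).** *Suppose that $\mathcal F_\mu$ or $\mathcal C$ contains a layered family of depth $k$ and value $e$. Then, on that class, $\mathcal R(T,V)\ge eT$ whenever $V\ge CkT^{1/(2^{k+1}-1)}$.*

*Proof.* Put $q=T^{1/(2^{k+1}-1)}$ and $p_j=q^{2^{k+1-j}-1}$. Then $p_0=T$, $p_k=q$ and $p_{j-1}=qp_j^2$.

Write $a^j$ for the component of $a\in\mathbb R^n$ in $E_j\cap E_{j-1}^\perp$. Let $u$ be the tour of an orthonormal basis $v_0,\dots,v_{T+1}$, and define isometries
$$U_\tau:\mathbb R^n\to\mathbb R^n\otimes\mathbb R^{T+2},\qquad U_\tau a=\sum_{j=1}^ka^j\otimes u(\tau/p_j).$$
Draw $h_1,\dots,h_T$ independently from $\pi$, and let $f_t=h_t^{U_t}$. By Lemma A.2, these losses belong to the class, and every policy has expected loss at least $e$ at every stage. It remains to bound the variation for every realization.

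Fix $x=\sum_lx_l\otimes v_l$ with $\|x\|\le1$, and put $a_\tau=U_\tau^\top x$. If $\tau/p_j\in[l,l+1]$, then
$$\|a_\tau^j\|^2+p_j^2\|\partial_\tau a_\tau^j\|^2\le C\big(\|x_l^j\|^2+\|x_{l+1}^j\|^2\big).$$
The periods $p_j$ are nonincreasing and at least $1$. Summing the first term over stages and integrating the second, we get
$$\sum_t\operatorname{dist}(a_t,E_{j-1})^2\le Cp_j\quad(1\le j\le k),\qquad\sum_t\|a_t-a_{t-1}\|^2\le C. \tag{14}$$

Let $F_t(a)=\nabla h_t(a)-a$. This map is $2$-Lipschitz and has norm at most $3$ on $B$. Moreover, $\nabla f_t(x)=x+U_tF_t(a_t)$. For $t\ge2$, the difference $\nabla f_t(x)-\nabla f_{t-1}(x)$ is therefore the sum of the following three terms.

- The term $U_{t-1}[F_{t-1}(a_t)-F_{t-1}(a_{t-1})]$ has norm at most $2\|a_t-a_{t-1}\|$. By (14), its squared norms sum to at most $C$.
- The term $U_{t-1}[F_t(a_t)-F_{t-1}(a_t)]$ has norm at most $2\operatorname{dist}(a_t,E_{k-1})$, because the gradients agree on $E_{k-1}\cap B$. Its squared norms sum to at most $Cp_k=Cq$.
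- The term $(U_t-U_{t-1})F_t(a_t)$ has squared norm at most $C\sum_jp_j^{-2}\|F_t(a_t)^j\|^2$. Summed over $t$, layer $1$ contributes at most $CT/p_1^2=Cq$. For $j\ge2$, the component $F_t(\cdot)^j$ vanishes on $E_{j-2}\cap B$. By (14), layer $j$ then contributes at most $Cp_{j-1}/p_j^2=Cq$.

Stage $1$ adds at most $4$. Thus $V_1[T]\le Ckq$. ∎

### D.3. Offline hardness can always be layered

**Lemma D.2 (Layering).** *For either criterion in (4), the class $\mathcal F_\mu$ contains layered families of depth $k$ with value at least $e_k-\gamma$, for every $\gamma>0$.*

*Proof.* Fix a small $\delta>0$.

**Step 1: An approximately layered family.** Consider the following queries, with answers of accuracy $\delta/2$. Start from $E_0=\{0\}$. In round $j$, query a $\delta$-net of $E_{j-1}\cap B$, and round the answers to a fixed countable $\delta/2$-net of $\mathbb R^n$. Let $E_j$ be the span of $E_{j-1}$ and the rounded answers.

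Round $j$ needs at most $(3/\delta)^{\dim E_{j-1}}$ queries. By induction, this number is bounded by some $m(k,\delta)$ that does not depend on $n$. By the definition of $e_k$, there is a dimension $n$ in which every output rule for these queries has error greater than $e_k-\delta$.

Call $f\in\mathcal F_\mu$ *consistent* with a transcript if $f(0)=0$ and its gradients at the queries are within $\delta$ of the rounded answers. There are countably many transcripts, so an output distribution can be chosen separately for each. Hence some transcript has the following property: for every distribution $\nu$ on $B$, a consistent $f$ satisfies $\mathbb E_{x\sim\nu}\ell(f,x)>e_k-\delta$.

The distributions on $B$ form a weakly compact set, and $\ell(f,\cdot)$ is continuous. So finitely many $f$ suffice for all $\nu$. The minimax theorem gives a distribution $\pi$ on these functions with
$$\mathbb E_{f\sim\pi}\ell(f,x)\ge e_k-\delta\qquad\text{for all }x\in B. \tag{15}$$

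Keep the subspaces of this transcript, but enlarge $E_k$ to $\mathbb R^n$. For $j<k$ and $y\in E_j\cap B$, let $G_j(y)\in E_{j+1}$ be the rounded answer at a nearest point of the net of $E_j\cap B$. Every consistent $f$ satisfies
$$\|\nabla f(y)-G_j(y)\|\le2\delta. \tag{16}$$

**Step 2: Patching.** Let $\Pi_j$ be the orthogonal projection onto $E_j$, and let $d_j(x)=\|x-\Pi_jx\|$. Fix one function $f^\circ$ in the support of $\pi$. For each $f$ in the support, define
$$h_j(x)=f^\circ(\Pi_{j+1}x)+\tfrac12d_{j+1}(x)^2\quad(0\le j<k),\qquad h_k=f,\qquad\Delta_j=h_{j+1}-h_j.$$
All $h_j$ vanish at $0$, and they belong to $\mathcal F_\mu$ by Lemma A.2.

If $j\le i<k$ and $y\in E_j\cap B$, then $\nabla h_i(y)=\Pi_{i+1}\nabla f^\circ(y)$. By (16), this vector is within $2\delta$ of $G_j(y)$, and so is $\nabla h_k(y)$. Thus $\|\nabla\Delta_j\|\le4\delta$ and $|\Delta_j|\le4\delta$ on $E_j\cap B$. Since $\nabla\Delta_j$ is $2$-Lipschitz,
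$$\|\nabla\Delta_j\|\le4\delta+2d_j,\qquad|\Delta_j|\le8\delta+d_j^2\qquad\text{on }B. \tag{17}$$

We join the functions with a logarithmic cutoff, a standard device in geometric analysis. Put
$$\chi_j=\psi\left(\frac{4\log(d_j/\sqrt\delta)}{\log(1/\delta)}\right),\qquad\tilde f=h_0+\sum_{j<k}\chi_j\Delta_j,$$
with $\chi_j=0$ on $E_j$. The function $\chi_j$ is smooth, vanishes when $d_j\le\delta^{1/2}$, and equals $1$ when $d_j\ge\delta^{1/4}$. Since $\|\nabla^2d_j\|\le1/d_j$, it satisfies
$$d_j\|\nabla\chi_j\|+d_j^2\|\nabla^2\chi_j\|\le C/\log(1/\delta). \tag{18}$$

**Step 3: The layers are now exact.** Let $x\in E_j\cap B$ with $j<k$. Near $x$, we have $\chi_i=0$ for all $i\ge j$. So $\tilde f$ involves only $h_0,\dots,h_j$ there, and it does not depend on $f$.

Its gradient at $x$ is a linear combination of the vectors $\nabla h_i(x)$ for $i\le j$ and $x-\Pi_ix$ for $i<j$. All of these lie in $E_{j+1}$.

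**Step 4: Patching costs little.** We have $f-\tilde f=\sum_j(1-\chi_j)\Delta_j$. By (17) and (18),
$$\sup_B\|\nabla f-\nabla\tilde f\|\le Ck\delta^{1/4}.$$

The gradient of $\tilde f$ is Lipschitz. With $\chi_{-1}=1$ and $\chi_k=0$, we have almost everywhere
$$\nabla^2\tilde f=\sum_{j=0}^k(\chi_{j-1}-\chi_j)\nabla^2h_j+\sum_{j<k}\big(\nabla\chi_j\nabla\Delta_j^\top+\nabla\Delta_j\nabla\chi_j^\top+\Delta_j\nabla^2\chi_j\big).$$
The subspaces are nested, so $\chi_j$ is nonincreasing in $j$. The first sum is therefore a convex combination, and its spectrum lies in $[\mu,1]$.

The derivatives of $\chi_j$ vanish unless $d_j^2\ge\delta$. There (17) gives $\|\nabla\Delta_j\|\le6d_j$ and $|\Delta_j|\le9d_j^2$. By (18), the second sum has norm at most $\zeta=Ck/\log(1/\delta)$.

Finally, put $s=2\zeta/(1-\mu)$, which is below $1$ for small $\delta$, and let
$$\hat f=(1-s)\tilde f+s\,\frac{1+\mu}4\|\cdot\|^2.$$
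Almost everywhere, $\|\nabla^2\hat f-\frac{1+\mu}2I\|\le(1-s^2)\frac{1-\mu}2$. Also $\|\nabla\hat f(0)\|\le\|\nabla h_0(0)\|\le1$. Thus $\hat f\in\mathcal F_\mu$. The quadratic term preserves the conclusion of Step 3, so the law of $\hat f$ is a layered family.

As $\delta\to0$, we have $\sup_B\|\nabla\hat f-\nabla f\|\to0$, uniformly in $n$ and $f$. Both criteria satisfy $|\ell(f,x)-\ell(\hat f,x)|\le4\sup_B\|\nabla f-\nabla\hat f\|$. The claim now follows from (15). ∎

*Proof of Theorem 4.2.* Since $\alpha>1/(2^{k+1}-1)$, the budget $T^\alpha$ meets the condition of Lemma D.1 for large $T$. Lemma D.2 then gives $\liminf\mathcal R(T,T^\alpha)/T\ge e_k$. This bound also applies under stochastic feedback, which provides no more information. The reverse inequality is (13). ∎

### D.4. The convex constant

*Proof of Theorem 4.3.* We use two published results.

**The offline upper bound.** The optimized gradient method starts from $y_0=z_0=0$ and iterates
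$$z_{j+1}=z_j-2\theta_j\nabla f(y_j),\qquad y_{j+1}=\Big(1-\frac1{\theta_{j+1}}\Big)\big(y_j-\nabla f(y_j)\big)+\frac{z_{j+1}}{\theta_{j+1}},$$
with $\vartheta_k$ replacing $\theta_k$ in the last step. For $f\in\mathcal C$ with minimizer $x^*$, it satisfies $f(y_k)-f(x^*)\le\|x^*\|^2/(2\vartheta_k^2)$ (Kim and Fessler, 2016). For $j<k$, it also satisfies the potential bound (d'Aspremont, Scieur and Taylor, 2021, Section 4.3)
$$4\theta_j^2\big(f(y_j)-f(x^*)-\tfrac12\|\nabla f(y_j)\|^2\big)+\|z_{j+1}-x^*\|^2\le\|x^*\|^2.$$

Take $\|x^*\|\le1/2$. The first term of the potential is nonnegative, and a gradient step does not increase the distance to $x^*$. Hence all $y_j$ are within $1/2$ of $x^*$, so they lie in $B$.

With answers of accuracy $\delta$, run the same recursion and project the queries and the output onto $B$. By Lipschitz continuity, the output changes by $O_k(\delta)$, uniformly in $n$. Therefore $e_k\le1/(8\vartheta_k^2)$.

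**The online lower bound.** Let $\mathbb R^j\subseteq\mathbb R^{k+1}$ denote the span of the first $j$ coordinates. Drori (2017, Corollaries 1–2, Remark 3.1 and Lemma 3) constructs a function $W\in\mathcal C$ on $\mathbb R^{k+1}$, with minimum $0$, such that
$$\nabla W(\mathbb R^j)\subseteq\mathbb R^{j+1}\quad(0\le j\le k),\qquad W\ge\frac1{8\vartheta_k^2}\ \text{ on }\mathbb R^k.$$

Give equal probability to the two functions $W(a_1,\dots,a_k,\pm a_{k+1})$. With $E_j=\mathbb R^j$ for $j<k$ and $E_k=\mathbb R^{k+1}$, they form a layered family of depth $k$. By convexity, their average is at least $W(a_1,\dots,a_k,0)$, so the value of the family is at least $1/(8\vartheta_k^2)$.

Lemma D.1 and (13) now give
$$\frac1{8\vartheta_k^2}\le\liminf_{T\to\infty}\frac{\mathcal R(T,T^\alpha)}T\le\limsup_{T\to\infty}\frac{\mathcal R(T,T^\alpha)}T\le e_k\le\frac1{8\vartheta_k^2}.\qquad∎$$

## References

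- A. d'Aspremont, D. Scieur and A. Taylor (2021). Acceleration methods. *Foundations and Trends in Optimization* 5.
- A. Beck (2017). *First-Order Methods in Optimization*. SIAM.
- O. Besbes, Y. Gur and A. Zeevi (2015). Non-stationary stochastic optimization. *Operations Research* 63.
- Y. Carmon, J. Duchi, O. Hinder and A. Sidford (2020). Lower bounds for finding stationary points I. *Mathematical Programming* 184.
- C.-K. Chiang, T. Yang, C.-J. Lee, M. Mahdavi, C.-J. Lu, R. Jin and S. Zhu (2012). Online optimization with gradual variations. *COLT*.
- Y. Drori (2017). The exact information-based complexity of smooth convex minimization. *Journal of Complexity* 39. Numbering as in arXiv:1606.01424.
- N. Hallak (2026). A stationarity-based regret framework for time-varying nonconvex composite optimization. arXiv:2611.27218.
- N. Hallak, P. Mertikopoulos and V. Cevher (2020). Regret minimization in stochastic non-convex learning via a proximal-gradient approach. arXiv preprint, October 2020. Conference version in *ICML* 2021.
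- E. Hazan, K. Singh and C. Zhang (2017). Efficient regret minimization in non-convex games. *ICML*. arXiv:1708.00075.
- J. Ji, J.-S. Pang and R. Xu (2026). Online optimization of difference-of-convex compositions with smooth mappings. arXiv:2607.19553.
- D. Kim and J. Fessler (2016). Optimized first-order methods for smooth convex minimization. *Mathematical Programming* 159.
- A. Nemirovski (1994). On parallel complexity of nonsmooth convex optimization. *Journal of Complexity* 10.
- Y. Nesterov (2004). *Introductory Lectures on Convex Optimization*. Kluwer.
- V. Perchet, P. Rigollet, S. Chassang and E. Snowberg (2016). Batched bandit problems. *Annals of Statistics* 44.
- I. Pinelis (1994). Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability* 22.
- Y.-H. Yan, P. Zhao and Z.-H. Zhou (2024). A simple and optimal approach for universal online learning with gradient variations. *NeurIPS*.
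- H. Yu and P. Zhao (2026). A simple and unified method for gradient-variation regret. arXiv:2610.26473.
- Y. Zhao, Y.-H. Yan, K. Y. Levy and P. Zhao (2025). Gradient-variation online adaptivity for accelerated optimization with Hölder smoothness. arXiv:2511.02276.
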